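# Query-dependent attention can shorten implicit multi-hop reasoning, but narrow heads still need polynomial depth

Claude

*Autonomous unpublished manuscript*

## Abstract

How many layers does a transformer need to compose $k$ memorized relations in one forward pass? Yao et al. (2025) proved a linear lower bound under the assumption that attention patterns ignore the queried entity, and asked whether the assumption can be relaxed. We prove a lower bound with no assumption on attention patterns. Over a sufficiently large entity set, a transformer with a fixed number of $d$-dimensional softmax heads and precision logarithmic in the vocabulary size needs $\Omega(k^{1/(d+1)})$ layers. This holds for arbitrary MLPs, and even when accuracy is allowed to tend to zero. For every $d$, we give a task on which this rate is tight. For hard attention, the tight rate is $\Theta(k)$. We also show that the original linear inequality becomes false for small relation sets if its assumption is simply deleted.

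## 1 Introduction

A language model reasons implicitly when it answers a question such as *Who is the mentor of the employer of Eva?* without writing down the intermediate entity. Yao et al. (2025) observed that trained models resolve such $k$-hop questions layer by layer. They explained this with a lower bound. For $k\le|\mathcal E|-2$, there are two relations on the entity set $\mathcal E$ for which a causal transformer with $L$ layers, $H$ heads, dimension $d$ and precision $p$ must satisfy

$$L\ \ge\ \frac{k}{8pdH},\tag{1}$$

provided that its attention patterns do not depend on the queried entity.

This proviso excludes content-based lookup, one of the main uses of attention. Their proof needs it in order to compress the relation tokens into one short message that serves all entities. So we ask: *Does multi-hop reasoning still require many layers when attention may depend on the entity?*

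We divide the problem into three questions.

- *Is there a polynomial depth bound without the assumption?* There is, for every fixed head dimension. Theorem 4.1 gives $\Omega(k^{1/(d+1)})$ layers for softmax attention and $\Omega(k)$ for hard attention, on average over questions.
- *Is the dependence on the head dimension real?* Theorem 5.1 gives a task whose optimal depth is $\Theta(k^{1/(d+1)})$ with $d$-dimensional softmax heads and $\Theta(k)$ with hard heads.
- *Could (1) itself survive without the assumption?* Not for relation sets of moderate size. Theorem 6.1 achieves $LpdH=O(k^{2/3}\log^2k)$ at $k=|\mathcal E|-2$, for every set of at most $|\mathcal E|$ relations.

Attending according to the entity can therefore save layers, but with narrow heads the saving is at most polynomial.

## 2 Related work

**Depth lower bounds.** Peng et al. (2024) show that one layer cannot compose two functions efficiently. The closest multi-layer result with unrestricted attention is due to Chen, Peng and Wu (2024). On prompts of length $n$, they show that $L$ layers cannot solve a certain composition task when $Hdp\le n^{2^{-4L}}$. This yields depth bounds of order $\log\log n$ at most. Ye et al. (2026) extend the method to hybrid architectures. Our bound is polynomial in the prompt length and concerns the $k$-hop task itself. It requires narrow heads and a larger vocabulary (see Appendix A.4).

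**Storing facts.** Ravfogel et al. (2026) bound the number of parameter bits needed for $k$-hop recall. We make storage free, so our bounds measure only the cost of moving information through attention.

**Origins of the method.** Our strategy is to find many queries that can all be answered from a small part of a data structure. This is the idea of cell sampling (Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012). Polynomial evaluation is a classical hard problem in that setting (Miltersen, 1995), and our hard-attention bound is an analogue of Miltersen's. A softmax head reads every position, so there are no cells to sample. We instead approximate the head by polynomials, as in the attention algorithms of Alman and Song (2023). The step of first discarding negligible keys appears in Gupta et al. (2025). Our contribution is to turn such local approximations into a short, exact description of a multi-layer computation on many entities at once.

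## 3 Task and model

Logarithms are to base two unless indicated otherwise.

### 3.1 Task description

**Definitions.** Let $\mathcal R$ be a set of maps $\mathcal E\to\mathcal E$, and let $k\ge2$. A question consists of $x=(r_1,\dots,r_k)\in\mathcal R^k$ and $e\in\mathcal E$. Its answer is $x(e)=r_k(\cdots r_1(e)\cdots)$.

**Prompt format.** We use the prompt of Yao et al.:

> Who is the $r_k$ of … the $r_1$ of $e$ ? Answer :

The first $n=3k+2$ tokens form the *prefix*. The last four, beginning with $e$, form the *suffix*.

### 3.2 Model

Each position holds a state, initially a function of its token and position. In each of $L$ layers, each of $H$ heads maps the state at position $i$ to a query, a key and a value:

$$\mathbf q_i,\mathbf k_i\in[-2^p,2^p]^d,\qquad \mathbf v_i\in[-1,1]^d .$$

The exact output $\mathbf o_i$ is a weighted average of the $\mathbf v_j$ with $j\le i$. A *softmax* head uses weights proportional to $\exp\langle\mathbf q_i,\mathbf k_j\rangle$. A *hard* head averages uniformly over the positions that maximize $\langle\mathbf q_i,\mathbf k_j\rangle$.

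The head returns a rounded output $\hat{\mathbf o}_i\in2^{-p}\mathbb Z^d$, determined by the first $i$ tokens, with

$$\|\hat{\mathbf o}_i-\mathbf o_i\|_\infty\le k\,2^{-p}.$$

The basic example, used in all our constructions, is *nearest rounding*, with ties rounded upward.

The new state is a function of the old state and the $H$ rounded outputs. The prediction is a function of the final state at the last position. All position-wise functions are arbitrary and may depend on the layer, the position and $\mathcal R$. This covers MLPs of any size, normalization and rotary embeddings. The proof of (1) also allows arbitrary position-wise computation.

Here $d$ is the head dimension. Since heads can be padded with zeros, our lower bounds also hold when $d$ denotes the number of hidden units.

### 3.3 Fact generation

Like the datasets of Yao et al., our hard instances arrange entities in levels. They are built from the following data:

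- a prime $Q$ and a number of relations $2\le\nu\le Q$, with $s=\lfloor\log_\nu Q\rfloor$;
- a finite set $U$ and a map $\varphi:U\to\mathbb F_Q^{\,t}$, where $1\le t\le k/s$ and $\varphi_1$ is not identically zero.

The entities are the triples $(i,u,y)\in\{0,\dots,k\}\times U\times\mathbb F_Q$, a sink $\bot$, and any number of padding entities. For $1\le j\le t$ and $0\le l<s$, put $w_{(j-1)s+l}(u)=\nu^l\varphi_j(u)$. Put $w_i=0$ for $ts\le i<k$. The relations $\rho_0,\dots,\rho_{\nu-1}$ are

$$\rho_a(i,u,y)=(i+1,\ u,\ y+a\,w_i(u))\qquad(i<k).$$

They send every other entity to $\bot$. If $r_{i+1}=\rho_{a_i}$ for each $i$, then

$$x(0,u,0)=\big(k,\,u,\,\langle X,\varphi(u)\rangle\big),\qquad X_j=\sum_{l<s}a_{(j-1)s+l}\,\nu^l.\tag{2}$$

The *accuracy* of a model is its probability of answering correctly when $x\in\mathcal R^k$ and $u\in U$ are independent and uniform, and $e=(0,u,0)$.

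## 4 Narrow heads need polynomial depth, however they attend

Let

$$\kappa=\frac{k\log|\mathcal R|}{\log|\mathcal E|}$$

be the length of the relation list, measured in entity names.

**Theorem 4.1** (proof in Appendix A.1). *There is an absolute constant $c>0$ with the following property. Let $|\mathcal E|\ge(2k)^{12}$, and let $\nu$ be an integer with $2\le\nu\le|\mathcal E|^{1/4}$ and $\nu^k\ge|\mathcal E|$. There is an explicit set $\mathcal R$ of $\nu$ relations such that every transformer with accuracy at least $|\mathcal E|^{-1/24}$ satisfies the following.*

*(a) With no assumption on attention patterns,*

$$L\ \ge\ \frac{c\log|\mathcal E|}{dH}\,\min\left\{\frac{\kappa^{1/(d+1)}}{p},\ \frac1{\log(kpd)}\right\}.$$

*(b) If all heads are hard, again with no assumption on attention patterns,*

$$L\ \ge\ c\,\min\left\{\frac{k\log|\mathcal R|}{pdH},\ \frac{\log|\mathcal E|}{dH\log(kpd)}\right\}.$$

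*(c) If attention patterns do not depend on $e$ and nearest rounding is used,*

$$L\ \ge\ \frac{c\,k\log|\mathcal R|}{(p+\log k)\,dH}.$$

Part (a) is our main result. Part (c) returns to the original setting. For $p\ge\log k$, it recovers (1) up to a constant, gains a factor $\log|\mathcal R|$, and no longer requires perfect accuracy.

The theorem is easiest to read when $d$ and $H$ are fixed and $p=O(\log|\mathcal E|)$. Up to a constant factor, this is the precision that a vector of fixed dimension needs to name an entity.

**Corollary 4.2.** *Fix $d$, $H$ and $C$, and let $p\le C\log|\mathcal E|$. For the relations and accuracy of Theorem 4.1, the following hold as $k\to\infty$.*

1. *If $\log|\mathcal E|\ge k\log k$ and $|\mathcal R|=\lfloor|\mathcal E|^{1/4}\rfloor$, then $L=\Omega(k^{1/(d+1)})$. With hard heads, $L=\Omega(k)$.*
2. *If $\log|\mathcal E|=\lceil k^{1/(d+2)}\rceil$ and $|\mathcal R|=2$, then $L=\Omega(k^{1/(d+2)}/\log k)$.*

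*Proof.* In the first case, $\kappa=\Theta(k)$ and $\log(kpd)=O(\log\log|\mathcal E|)$, so $\log|\mathcal E|/\log(kpd)=\Omega(k)$. In the second, $\kappa^{1/(d+1)}=\Theta(k^{1/(d+2)})$ and $\log(kpd)=O(\log k)$. ∎

The bound for hard heads is optimal. For any $\mathcal R$ with $|\mathcal R|\le|\mathcal E|$, the last position can copy $e$ and then fetch and apply one relation per layer. This takes $k+1$ layers with $d=H=1$ and $p=O(\log|\mathcal E|)$.

**Where the exponent comes from.** We do not compress the prefix for all entities at once. We cut the query space of each head into regions on which the prefix's contribution is close to a polynomial of degree $g$. Naming a region costs about $dp/g$ bits. Describing the polynomial costs about $dp\,g^d$ bits, but $\kappa$ entities that visit the same regions can share that description. The two costs per entity balance at $g\approx\kappa^{1/(d+1)}$.

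## 5 Softmax attention can reach the bound, but hard attention cannot

The gap between parts (a) and (b) reflects a real difference between the two kinds of attention.

**Theorem 5.1** (proof in Appendix A.2). *Fix $d\ge1$. For every $k\ge2$ and every prime $Q\ge(2dk)^{4k}$, there is an explicit task with $|\mathcal R|=Q\le|\mathcal E|\le Q^{d+2}$ for which the following hold.*

*(a) A transformer with $\lfloor k^{1/(d+1)}\rfloor+1$ layers, one softmax head of dimension $d$ per layer, and $p=O(\log|\mathcal E|)$ answers every question. Its states have $O(\log|\mathcal E|)$ bits.*

*(b) Fix $d'$, $H$ and $C$. Every transformer with $H$ heads of dimension $d'$ and $p\le C\log|\mathcal E|$ that answers every question has $L=\Omega(k^{1/(d'+1)})$. If its heads are hard, then $L=\Omega(k)$.*

Taking $d'=d$ shows that the optimal depth for this task is $\Theta(k^{1/(d+1)})$. For $d\ge2$, removing one dimension from each head raises the depth to $\Omega(k^{1/d})$.

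The construction gives the relation tokens integer keys and uses logarithms as queries. The softmax weights then become monomials, so one head evaluates a polynomial with many terms.

## 6 The linear bound fails once attention may depend on the entity

Inequality (1) covers chains nearly as long as the number of entities. In that range, entity-dependent attention provides a shortcut whatever the facts are.

**Theorem 6.1** (proof in Appendix A.3). *Let $N=|\mathcal E|$. For every $\mathcal R$ with $|\mathcal R|\le N$ and every $k\le N$, some softmax transformer with*

$$H=1,\qquad p=O(\log N),\qquad d=O(N^{1/3}),\qquad L=O(N^{1/3}\log N)$$

*answers every question. Its states consist of $O(d)$ numbers of $O(p)$ bits.*

At $k=N-2$, this gives $LpdH=O(k^{2/3}\log^2k)$, whether $d$ counts head dimensions or hidden units. Thus, with arbitrary position-wise maps, no set of at most $N$ relations makes (1) hold without its assumption when $N$ is large.

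## 7 Conclusion

We removed the attention assumption from the depth lower bound for implicit multi-hop reasoning. With a fixed number of narrow heads and logarithmic precision, the required depth over large entity sets remains polynomial in the number of hops. It is linear for hard attention. For softmax attention it is at least of order $k^{1/(d+1)}$, and there are tasks with exactly this complexity. The original linear inequality does need its assumption.

## 8 Limitations

Theorem 4.1(a) gives polynomial depth only for bounded head dimension and for entity sets of size exponential in a power of $k$. It says little when $d\ge\log k$ or when $|\mathcal E|$ is polynomial in $k$. Part (c) does not cover the full parameter range of (1).

Theorem 5.1 establishes tightness for a particular family of tasks. Other relation sets may require more softmax layers.

Our relations are algebraic rather than random. Our constructions use unrestricted position-wise maps, and we make no claim that training finds them.

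## References

- J. Alman and Z. Song. 2023. Fast attention requires bounded entries. *NeurIPS*.
- L. Chen, B. Peng and H. Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- K.-M. Chung, S. Guo, Q. Liu and L. Qian. 2020. Tight quantum time-space tradeoffs for function inversion. *FOCS*.
- K. Gajulapalli, A. Golovnev, S. King and S. Saraogi. 2026. Online orthogonal vectors revisited. arXiv:2605.04798.
- S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. 2025. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- K. Kedlaya and C. Umans. 2011. Fast polynomial factorization and modular composition. *SIAM J. Comput.*
- K. G. Larsen. 2012. Higher cell probe lower bounds for evaluating polynomials. *FOCS*.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. 2023. Transformers learn shortcuts to automata. *ICLR*.
- P. B. Miltersen. 1995. On the cell probe complexity of polynomial evaluation. *Theoret. Comput. Sci.*
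- R. Panigrahy, K. Talwar and U. Wieder. 2010. Lower bounds on near neighbor search via metric expansion. *FOCS*.
- B. Peng, S. Narayanan and C. Papadimitriou. 2024. On limitations of the Transformer architecture. arXiv:2402.08164.
- S. Ravfogel, G. Yehudai, J. Bruna and A. Bietti. 2026. Geometric factual recall in Transformers. arXiv:2605.12426.
- C. Sanford, D. Hsu and M. Telgarsky. 2024. Transformers, parallel computation, and logarithmic depth. *ICML*.
- A. Siegel. 2004. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*
- Y. Yao, Y. Du, D. Zhu, M. Hahn and A. Koller. 2025. Language models can learn implicit multi-hop reasoning, but only if they have lots of training data. arXiv:2505.17923.
- X. Ye, X. He, C. Liao, C. Wu and P. Lu. 2026. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763.

## A Details of the theoretical results

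### A.1 Proof of the lower bound (Theorem 4.1)

All implied constants in this subsection are absolute. We use two standard facts.

**(F1)** A list of $h$ affine inequalities of the form $f\ge0$ on $\mathbb R^d$ has at most $(h+1)^d$ patterns of truth values. Indeed, relaxing the inequalities slightly places a witness for each pattern in its own open cell of a hyperplane arrangement. There are at most $\sum_{i\le d}\binom hi\le(h+1)^d$ such cells.

**(F2)** A ball of radius $B$ in a normed space of dimension $r$ has an $\varepsilon$-net of size at most $(1+2B/\varepsilon)^r$.

**Step 1: a head is locally polynomial.** Fix $x$, a layer and a head. By causality, the prefix keys and values do not depend on $e$. Put

$$\varepsilon=\frac{2^{-p}}{32n},\qquad \mu(\mathbf q)=\max_{j\le n}\langle\mathbf q,\mathbf k_j\rangle .$$

Define a map $F:\mathbb R^d\to\mathbb R^{d+1}$, with output coordinates numbered $0,\dots,d$, by

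$$F(\mathbf q)=\begin{cases}\displaystyle\sum_{j\le n}\exp\big(\langle\mathbf q,\mathbf k_j\rangle-\mu(\mathbf q)\big)\,(1,\mathbf v_j)&\text{for a softmax head},\\[3mm]\displaystyle\sum_{j\le n:\ \langle\mathbf q,\mathbf k_j\rangle=\mu(\mathbf q)}(1,\mathbf v_j)&\text{for a hard head}.\end{cases}$$

In both cases, $F_0\ge1$ and $\|F\|_\infty\le n$.

**Lemma A.1.** *For every integer $g\ge0$, there is a partition of $\mathbb R^d$ into $M_1$ regions, with*

$$\log M_1=O\Big(d\log(kp)+\frac{dp}{g+1}\Big),$$

*such that on each region $\mu$ is linear and every coordinate of $F$ is within $\varepsilon$ of a polynomial of degree at most $g$. For a hard head, one can take $\log M_1=O(d\log k)$, even with $g=0$.*

*Proof.* For a hard head, partition the queries by their set of maximizing prefix positions. This set is determined by the $n^2$ inequalities $\langle\mathbf q,\mathbf k_i-\mathbf k_j\rangle\ge0$, so (F1) gives the count. On each region, $\mu$ is linear and $F$ is constant.

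For a softmax head, put

$$\delta=(\varepsilon/n)^{1/(g+1)},\qquad J=\lceil\ln(n/\varepsilon)/\delta\rceil .$$

Given $\mathbf q$, let $j^*$ be the first maximizing prefix position, and let $\Delta_j=\langle\mathbf q,\mathbf k_{j^*}-\mathbf k_j\rangle\ge0$. Partition the queries by $j^*$ and the integers

$$b_j=\min\{\lfloor\Delta_j/\delta\rfloor,J\}\qquad(j\le n).$$

For fixed $j^*$, these integers are determined by the $nJ$ affine inequalities $\Delta_j\ge b\delta$ with $1\le b\le J$. Hence $M_1\le n(nJ+1)^d$. The stated count follows because $\log(n/\varepsilon)=p+O(\log k)$.

Fix a region. On it, $\mu$ and all the $\Delta_j$ are linear, and $F=\sum_j\exp(-\Delta_j)(1,\mathbf v_j)$. We approximate each term.

- If $b_j=J$, then $\exp(-\Delta_j)\le\varepsilon/n$, and we drop the term.
- Otherwise $z=\Delta_j-b_j\delta$ lies in $[0,\delta)$. In $\exp(-\Delta_j)=\exp(-b_j\delta)\exp(-z)$, we replace $\exp(-z)$ by its Taylor polynomial of degree $g$. The error is at most $\delta^{g+1}=\varepsilon/n$.

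The total error in each coordinate is at most $\varepsilon$. ∎

**Step 2: signatures.** A *call* is a choice of layer, head and suffix position. There are $4LH$ calls. Fix $g$ and the partitions of Lemma A.1. The *signature* $\sigma_x(e)$ records the following for each call on the question $(x,e)$:

1. the region containing the query $\mathbf q$;
2. the residues modulo $2k+3$ of the $d$ coordinates of $2^p\hat{\mathbf o}$;
3. for a hard head, whether $\mu(\mathbf q)$ is above, equal to, or below the largest logit at a visible suffix position.

For each $x$, there are at most $M$ signatures, where

$$\log M=O\Big(LHd\Big(\log(kp)+\frac p{g+1}\Big)\Big).\tag{3}$$

If all heads are hard, then $\log M=O(LHd\log k)$.

The residues allow every rounded output to be recovered exactly. Approximation errors therefore never enter an MLP or pass to the next layer.

**Lemma A.2.** *Fix entities $e_1,\dots,e_m$. Let $x$ range over the sequences with $\sigma_x(e_1)=\dots=\sigma_x(e_m)$. Then the vector of the model's $m$ predictions takes at most $2^K$ values, where*

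$$K=O\big(LHd\,(g+1)^d\,(p+\log(kd))\big).\tag{4}$$

*Proof.* We construct a $K$-bit message from which a decoder recovers all suffix states in all $m$ runs. The decoder knows the model and $e_1,\dots,e_m$, but not $x$.

The initial suffix states are known. Suppose the decoder has recovered the suffix states entering some layer, and consider a call in that layer. It knows the queries $\mathbf q^1,\dots,\mathbf q^m$ of the $m$ runs, as well as all suffix keys and values. By hypothesis, these queries lie in one region.

*The message.* Consider the space

$$V=\{(P(\mathbf q^1),\dots,P(\mathbf q^m)):\ \deg P\le g\}\subseteq\mathbb R^m$$

with the maximum norm. It is known to the decoder and has dimension at most $(g+1)^d$. By Lemma A.1, the $m$ values of each coordinate of $F$ form a vector within $\varepsilon$ of a point of $V$ of norm at most $n+1$. For each coordinate, we send the index of a nearby point in an agreed $\varepsilon$-net of this ball.

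Similarly, the vector $(\mu(\mathbf q^i))_{i\le m}$ lies in the known space of evaluations of linear functions. That space has dimension at most $d$, and the vector has norm at most $d4^p$. We send an index into an $\varepsilon$-net of this ball too.

Finally, we send items 2 and 3 of the signature, which are the same in all $m$ runs. By (F2), the call costs $O(d(g+1)^d(p+\log(kd)))$ bits.

*Approximating the output.* In each run, the decoder now has $F'$ and $\mu'$ with $\|F'-F\|_\infty\le2\varepsilon$ and $|\mu'-\mu|\le\varepsilon$. For $G\in\mathbb R^{d+1}$, write $\pi(G)=(G_1,\dots,G_d)/G_0$.

For a softmax head, the decoder knows

$$Y=\sum_j\exp\langle\mathbf q,\mathbf k_j\rangle\,(1,\mathbf v_j),$$

where the sum runs over the visible suffix positions. It computes $\mathbf o'=\pi(\exp(\mu')F'+Y)$. Since $\pi$ is invariant under scaling, $\mathbf o=\pi(G)$ and $\mathbf o'=\pi(G')$ for

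$$G=F+\exp(-\mu)Y,\qquad G'=\exp(\mu'-\mu)F'+\exp(-\mu)Y .$$

Here $\|G'-G\|_\infty\le4\varepsilon+2n\varepsilon$.

For a hard head, $\mathbf o=\pi(G)$ with $G=\theta F+Y$. Now $\theta\in\{0,1\}$ indicates whether the prefix attains the overall maximum, and $Y$ is the sum of $(1,\mathbf v_j)$ over the suffix positions that attain it. Item 3 lets the decoder determine both. It computes $\mathbf o'=\pi(G')$ with $G'=\theta F'+Y$.

In either case, $G_0\ge1$, $\|\mathbf o\|_\infty\le1$, and $\|G'-G\|_\infty\le\zeta$, where $\zeta=8n\varepsilon=2^{-p}/4$. For each coordinate $l$,

$$|o'_l-o_l|=\frac{|(G'_l-G_l)-o_l(G'_0-G_0)|}{G'_0}\le\frac{2\zeta}{1-\zeta}\le2^{-p}.$$

*Recovering the output exactly.* The integer $2^p\hat o_l$ is within $k+1$ of the known number $2^po'_l$. This interval contains at most $2k+3$ consecutive integers, so the residue identifies $\hat o_l$.

The decoder thus obtains every rounded output at the suffix positions in this layer, and hence the next suffix states. Induction over the layers gives the predictions. Summing the cost over the $4LH$ calls gives (4). ∎

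**Step 3: the correct answers are hard to guess.** Call $\varphi$ *$(m,\eta)$-spread* if $\Pr_u[\varphi(u)\in\Lambda]\le\eta$ for every linear subspace $\Lambda\subseteq\mathbb F_Q^{\,t}$ of dimension less than $m$.

**Lemma A.3.** *Let $\varphi$ be $(m,\eta)$-spread, and put $\gamma=Q^{-1/2}+\eta$. For independent uniform $u_1,\dots,u_m$ and $e_i=(0,u_i,0)$,*

$$\mathbb E_{u_1,\dots,u_m}\ \max_{z\in\mathcal E^m}\ \Pr_x\big[x(e_i)=z_i\text{ for all }i\big]\ \le\ \gamma^m .$$

*Proof.* The coordinates of $X$ in (2) are independent, and each is uniform on $\nu^s$ field elements. We have $\nu^s>\sqrt Q$, because $Q<\nu^{s+1}\le\nu^{2s}$.

Let $R_i$ be the rank of $\varphi(u_1),\dots,\varphi(u_i)$, with $R_0=0$. Prescribing the $m$ answers is either impossible or imposes a linear system of rank $R_m$ on $X$. Once the free variables are fixed, the $R_m$ pivot variables are determined. The probability is therefore at most $Q^{-R_m/2}$.

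Given $u_1,\dots,u_{i-1}$, the rank fails to increase at step $i$ with probability at most $\eta$. Hence the conditional expectation of $Q^{-(R_i-R_{i-1})/2}$ is at most $\gamma$. Iterating over $i$ proves the lemma. ∎

**Step 4: combining the counts.** To handle low accuracy, we test the model on several independent entities at once. This is a standard device in lower bounds with preprocessing (see, e.g., Chung et al., 2020).

**Lemma A.4.** *Let $\varphi$ be $(m,\eta)$-spread with $1\le m\le k$, and put $\gamma=Q^{-1/2}+\eta$. A transformer with accuracy $\alpha>0$ satisfies*

$$\log\frac\alpha\gamma\ \le\ O(LHd)\cdot\begin{cases}p\,m^{-1/(d+1)}+\log(kpd)&\text{always},\\ p/m+\log(kpd)&\text{if all heads are hard},\\ (p+\log k)/m&\text{under the hypothesis of Theorem 4.1(c)}.\end{cases}$$

*Proof.* Draw $x$ and $e_1,\dots,e_m$ independently, as in Lemma A.3. Let $\mathcal S$ be the event that all $m$ predictions are correct and all $m$ signatures agree.

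Let $\alpha_x$ be the accuracy conditional on $x$. For some signature, a random starting entity has that signature and is answered correctly with probability at least $\alpha_x/M$. By Jensen's inequality,

$$\Pr[\mathcal S]\ \ge\ \mathbb E_x(\alpha_x/M)^m\ \ge\ (\alpha/M)^m .$$

Now fix $e_1,\dots,e_m$ instead. By Lemma A.2, the event $\mathcal S$ forces the vector of correct answers into a set of size at most $2^K$ that does not depend on $x$. A union bound and Lemma A.3 give $\Pr[\mathcal S]\le2^K\gamma^m$. Therefore

$$\log(\alpha/\gamma)\ \le\ \log M+K/m.\tag{5}$$

For the first case, choose $g+1=\lfloor m^{1/(d+1)}\rfloor$. Then

$$\frac1{g+1}\le2m^{-1/(d+1)},\qquad \frac{(g+1)^d}m\le m^{-1/(d+1)}\le1 .$$

Substituting (3) and (4) into (5) gives the claim. For the second case, use $g=0$ and $\log M=O(LHd\log k)$.

For the third case, give all entities the same signature, so that $M=1$. We replace the message in Lemma A.2 as follows. In a given call, one coordinate of the exact output in run $i$ equals

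$$\beta_0+\sum_j\beta_j\,v_j^{\,i}.$$

The sum is over the at most four visible suffix positions, and the value coordinates $v_j^{\,i}$ are known to the decoder. The prefix contribution $\beta_0$ and the attention weights $\beta_j$ are the same in all runs.

Each rounded value is determined by comparisons with $2^{p+1}$ thresholds. By (F1) in $\mathbb R^5$, the $m$ rounded values have at most $(m2^{p+1}+1)^5$ joint possibilities. Sending the index of the correct one for each coordinate and call gives $K=O(LHd(p+\log k))$. The derivation of (5) applies unchanged. ∎

**Proof of Theorem 4.1.** By Bertrand's postulate, there is a prime $Q$ with $|\mathcal E|^{1/3}/2<Q\le|\mathcal E|^{1/3}$. Since $|\mathcal E|\ge(2k)^{12}\ge2^{24}$,

$$Q\ \ge\ |\mathcal E|^{1/4}\ \ge\ \max\{\nu,(2k)^3\}.$$

Apply Section 3.3 with

$$U=\mathbb F_Q,\qquad t=m=\lfloor k/s\rfloor,\qquad \varphi(u)=(1,u,\dots,u^{m-1}).$$

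This uses $(k+1)Q^2+1\le Q^3\le|\mathcal E|$ entities, and the rest are padding. The hypothesis $\nu^k\ge|\mathcal E|$ says that $\kappa\ge1$. Since $s\le\log|\mathcal E|/(3\log\nu)$, we have $m\ge\lfloor3\kappa\rfloor\ge\kappa$.

If $\varphi(u)$ lies in a given proper subspace, then $u$ is a root of a fixed nonzero polynomial of degree less than $m$. So $\varphi$ is $(m,k/Q)$-spread, and

$$\gamma\ \le\ 2Q^{-1/2}\ \le\ 2|\mathcal E|^{-1/8}\ \le\ |\mathcal E|^{-1/12}.$$

Accuracy $\alpha\ge|\mathcal E|^{-1/24}$ therefore gives $\log(\alpha/\gamma)\ge\frac1{24}\log|\mathcal E|$. The three cases of Lemma A.4, together with $m\ge\kappa$ and $\kappa\log|\mathcal E|=k\log|\mathcal R|$, give (a), (b) and (c). ∎

### A.2 Proof of the matching bounds (Theorem 5.1)

**The task.** Put $D=\lfloor k^{1/(d+1)}\rfloor$ and $A=\lfloor Q^{1/D}\rfloor$, and write $[A]=\{1,\dots,A\}$. Since $Q^{1/D}\ge(2dk)^4$,

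$$A\ \ge\ Q^{1/(2D)}\ \ge\ (dD)^2.\tag{6}$$

Apply Section 3.3 with $\nu=Q$, so that $s=1$, and with no padding. Let $U=([A]^d)^D$, and write $u=(u_1,\dots,u_D)$. The map $\varphi$ has $t=D^{d+1}\le k$ coordinates, arranged in $D$ groups:

$$\varphi_{h,\mathbf i}(u)=u_h^{\mathbf i}\bmod Q,\qquad u_h^{\mathbf i}=\prod_{l=1}^d u_{h,l}^{\,i_l},\qquad h\in[D],\ \mathbf i\in[D]^d .$$

Then $Q\le|\mathcal E|=(k+1)A^{dD}Q+1\le Q^{d+2}$. Each pair $(h,\mathbf i)$ corresponds to one hop. Denote the relation at that hop by $\rho_{a_{h,\mathbf i}}$.

**Upper bound.** If $e$ is not on level $0$, the answer is $\bot$. If $e=(0,u,y)$, the answer is $(k,u,y+\sum_hS_h\bmod Q)$, where

$$S_h=\sum_{\mathbf i}a_{h,\mathbf i}\,u_h^{\mathbf i}\in\mathbb Z .$$

Layer $h$ computes $S_h$ at the entity position. As in Kedlaya and Umans (2011), we evaluate over the integers before reducing modulo $Q$.

Let $Q'=2^{\lceil\log Q\rceil}$. In layer $h$, the token for $(h,\mathbf i)$ has key $\mathbf i$ and first value coordinate $a_{h,\mathbf i}/Q'$. All tokens outside group $h$ have key and value zero. With the query $(\ln u_{h,1},\dots,\ln u_{h,d})$, the first coordinate of the exact output is

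$$\frac{S_h}{Q'Z_h},\qquad Z_h=n+1-D^d+\sum_{\mathbf i}u_h^{\mathbf i}\ \le\ (n+1)Q^d .$$

The entity position knows $u$, and hence $Z_h$.

Take $p=(d+4)\lceil\log Q\rceil$, and round the query to multiples of $2^{-p}$. Each logit changes by at most $\xi=dD2^{-p}$. Each attention weight then changes by a factor between $\exp(-2\xi)$ and $\exp(2\xi)$, so the output changes by at most $4\xi$. Including the rounding of the output,

$$|Q'Z_h\hat o_1-S_h|\ \le\ 2(n+1)Q^{d+1}(4dD+1)\,2^{-p}\ <\ \tfrac12 .$$

The entity position therefore recovers $S_h$ exactly and adds it to a running sum modulo $Q$. After $D$ layers it knows the answer.

One further layer copies the answer to the last position. The answer is encoded in one value coordinate, and the entity position is given a sufficiently large logit of order $p$. All states have $O(\log|\mathcal E|)$ bits. This proves (a).

**Lower bound.** We claim that $\varphi$ is $(m,Q^{-1/8})$-spread for $m=\lceil t/2\rceil$.

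Let $\dim\Lambda<m$. Then $\dim\Lambda^\perp>t/2$. Let $V_h$ consist of the vectors in $\Lambda^\perp$ supported on the first $h$ groups, with $V_0=\{0\}$. Since $\dim V_h-\dim V_{h-1}\le D^d$, more than $D/2$ indices $h$ have $V_h\ne V_{h-1}$. For each of them, choose $z^h\in V_h\setminus V_{h-1}$.

The quantity $\langle z^h,\varphi(u)\rangle$ depends only on $u_1,\dots,u_h$. With $u_1,\dots,u_{h-1}$ fixed, it is a polynomial in $u_h$ of total degree at most $dD$. This polynomial is nonzero, because the monomials of group $h$ are distinct and nonconstant.

By the Schwartz–Zippel lemma, a nonzero polynomial of total degree at most $dD$ vanishes on at most a $dD/A$ fraction of $[A]^d$. If $\varphi(u)\in\Lambda$, all the chosen quantities vanish. Revealing $u_1,\dots,u_D$ in order and using (6) gives

$$\Pr_u[\varphi(u)\in\Lambda]\ \le\ (dD/A)^{D/2}\ \le\ A^{-D/4}\ \le\ Q^{-1/8}.$$

This proves the claim. Since $Q\ge2^{16}$, we obtain $\gamma\le2Q^{-1/8}\le Q^{-1/16}$.

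Now apply Lemma A.4 with $\alpha=1$ and head dimension $d'$. With constants depending only on $d,d',H,C$, we have

$$m=\Theta(k),\qquad p=O(\log Q),\qquad \log(kpd')=O(\log\log Q)=O\Big(\frac{\log Q}k\Big).$$

The last step uses $\log Q\ge4k\log(2k)$. The lemma gives $\log Q=O(L\,k^{-1/(d'+1)}\log Q)$ in general, and $\log Q=O(L\,k^{-1}\log Q)$ for hard heads. This proves (b). ∎

### A.3 Proof of the general shortcut (Theorem 6.1)

We compose function tables by doubling, as in Liu et al. (2023) and Sanford et al. (2024), with each table spread over many positions. Let $b=\lceil N^{1/3}\rceil$. A *name* is the index of an entity or relation. It occupies one coordinate of $O(\log N)$ bits.

**Reading a position.** Give position $j$ the key $(j,-j^2)$, padded with zeros. The query $\beta(2\tau,1)$ produces the logit $\beta(\tau^2-(j-\tau)^2)$. If position $\tau$ is visible, all other positions together receive weight at most $(n+4)\exp(-\beta)$.

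With suitable $\beta,p=O(\log N)$, rounding therefore recovers the names in the value at position $\tau$. In one layer, every position can thus read $O(b)$ names from an earlier position of its choice.

**Collecting relations.** In $b$ layers, each relation token collects the $b$ relations ending at it, or all of them if there are fewer. It keeps these names from then on. Any later position can now apply a run of $\ell$ consecutive relations, from right to left, to $b$ entities in $\lceil\ell/b\rceil$ layers.

**Building tables.** Divide the relation tokens, from the left, into blocks $0,\dots,w$ of length $b^2$ and a shorter remainder. If there is no full block, the entity position applies all relations directly in at most $b$ layers, and we skip to the final copy.

Otherwise, let $f_i$ be the composition of the relations in block $i$, with the rightmost applied first. Put $f_i=\mathrm{id}$ for $i<0$, and define

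$$T_{i,\ell}=f_{i-\ell}\circ\dots\circ f_{i-1}.$$

Distribute the $N\le b^3$ entities among the $b^2$ tokens of a block, at most $b$ per token, in the same way in every block. A block *holds* a map if each of its tokens stores the images of its assigned entities.

In $b$ layers, every block $i$ comes to hold $T_{i,1}=f_{i-1}$ by applying the relations of the preceding block.

**Doubling.** Suppose every block $i$ holds $T_{i,\ell}$. We have

$$T_{i,2\ell}=T_{i-\ell,\ell}\circ T_{i,\ell}.$$

If $i-\ell\le0$, the left factor is the identity. Otherwise, each token of block $i$ looks up its at most $b$ stored images in the earlier block $i-\ell$. This takes $b$ layers, during which the old tables are kept. After $\lceil\log k\rceil$ such rounds, block $w$ holds $f_0\circ\dots\circ f_{w-1}$.

**Answering.** The entity position applies to $e$ the fewer than $2b^2$ relations in the remainder and in block $w$. This takes at most $2b$ layers. One lookup in the table held by block $w$ then gives $x(e)$. A final layer copies the answer to the last position.

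The construction uses $O(b\log N)$ layers with one head each, and every position stores $O(b)$ names. ∎

### A.4 Discussion

**Comparison with Chen, Peng and Wu.** Their theorem restricts only the product $Hdp$ and works with a vocabulary of polynomial size, so ours does not subsume it. At the width in Corollary 4.2(2), namely $Hdp=\Theta(k^{1/(d+2)})$, a tradeoff of their form excludes only a constant number of layers. Ours excludes polynomially many. The arguments also use different weaknesses of the model. Theirs limits what earlier positions can learn in a few rounds. Ours lets the prefix keys and values be arbitrary functions of $x$, so it also applies when an unbounded bidirectional encoder processes the prefix.

**Role of the entity set.** We close with an informal explanation of why polynomial depth calls for a large vocabulary in our proof. When the prefix keys and values are arbitrary, they form a static data structure with $|\mathcal E|$ possible queries, and a head can simulate a memory probe. The best known probe lower bounds for explicit static problems are logarithmic in the number of queries (see Gajulapalli et al., 2026). The second term in Theorem 4.1(a) reflects this limit. A polynomial depth bound for $|\mathcal E|=k^{O(1)}$ would seem to need either progress on that problem or an argument that uses how the prefix is computed.
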